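\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Mn}{M$^\natural$}
\newcommand{\xc}{\check x}
\DeclareMathOperator{\conv}{conv}

\title{Exact Equilibria of Multi-Unit Markets with Frictions:\\
A Bound Polylogarithmic in Supplies and Independent of Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oki and Sato (2026) gave an ascending auction that reaches the minimum Walrasian
equilibrium in finitely many iterations when buyers have strong substitutes
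valuations and piecewise-linear payment functions. We replace finiteness by a
polynomial bound. For $n$ buyers, $m$ goods and $S$ units in total, our
deterministic algorithm finds the exact minimum equilibrium in
$\mathrm{poly}(n,m,\log S,\log\kappa)$ arithmetic operations and oracle calls,
where $\kappa$ measures how far the frictions are from being separable. The
valuations may take arbitrary real values and do not enter the bound. The
payment functions need not be piecewise-linear. On rational piecewise-linear
input, the running time is polynomial with the supplies written in binary.

The algorithm applies the ellipsoid method to allocations. Each trial allocation
either reveals the equilibrium prices exactly or determines a scale at which
approximate prices suffice to cut it off. The algorithm is not ascending. We
show that the auction of Oki and Sato needs $\Omega(S)$ iterations already for
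two goods, three buyers and linear payments.
\end{abstract}

\section{Introduction}
A \emph{Walrasian equilibrium} of a market for indivisible goods consists of
prices and an allocation of the whole supply in which every buyer receives an
optimal bundle. Equilibria exist when the goods are substitutes \cite{KC}, and
the auctions of Gul and Stacchetti \cite{GS} and Ausubel \cite{Aus} find the one
with the lowest prices.

When each good has many identical units, an efficient algorithm should not
handle the units one by one. In the classical model this is well understood.
Equilibrium computation is an M-convex submodular flow problem \cite{MT}, and
capacity scaling \cite{IMM} solves it with a polynomial dependence on the
logarithm of the supplies.

Taxes, tariffs and fees change the situation. With such \emph{frictions}, buyer
$i$ pays $q_{ij}(p_j)$ for a unit of good $j$ listed at price $p_j$. A minimum
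equilibrium still exists \cite{FJJT,Sch}, but equilibrium allocations need not
maximize total value and the set of equilibrium prices need not be convex. Oki
and Sato \cite{OS} designed an ascending auction for this setting, assuming
piecewise-linear $q_{ij}$. Their main result \cite[Theorems 3.1 and 3.2]{OS} is
that it stops at the minimum equilibrium prices after finitely many iterations.
They bound one kind of iteration by $O(Smn)$, where $S$ is the total supply, and
prove only finiteness for the other kind.

Our aim is to obtain, under frictions, the type of guarantee that capacity
scaling provides without them.

\subsection{Our Contributions}
\textbf{(1) An Exact Algorithm for Large Supplies.}
We compute the minimum equilibrium in $\mathrm{poly}(n,m,\log S,\log\kappa)$
steps (Theorem~\ref{main}). The \emph{distortion} $\kappa$ depends only on the
payment functions. It equals $1$ for separable frictions, and it is at most the
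square of the ratio between the largest and smallest marginal payments. The
bound involves neither the valuations nor the number of linear pieces, and the
output is exact even for smooth nonlinear payments. For rational
piecewise-linear markets we obtain polynomial bit complexity
(Corollary~\ref{bits}).

\textbf{(2) Separation without Knowing the Prices.}
Consider the polytope of fractional allocations demanded at the unknown minimum
prices, for a slightly increased supply. We give a procedure that either
separates a given allocation from this polytope or finds the prices
(Proposition~\ref{test}). This is our main technical contribution.

\textbf{(3) A Lower Bound for Directional Price Updates.}
In a family of markets with $n=3$, $m=2$ and $\kappa=2$, every price path that
avoids under-demanded goods has $\Omega(S)$ linear pieces
(Theorem~\ref{lower}). Thus no sharper analysis of the auction in \cite{OS} can
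give the bound in (1).

\begin{table}[t]
\centering\small
\caption{Exact computation of the minimum equilibrium under frictions.}
\label{tab}
\begin{tabular}{llll}
\toprule
Literature & Demand & Payments & Guarantee\\
\midrule
Aziz \cite{Aziz} & unit demand & general & polynomially many queries\\
Balkanski et al.\ \cite{BEF} & sets of items & piecewise-linear
 & stated polynomial; units listed singly\\
Oki and Sato \cite{OS} & multi-unit & piecewise-linear & finite\\
This paper & multi-unit & finite distortion
 & $\mathrm{poly}(n,m,\log S,\log\kappa)$ steps\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Related Literature}
Table~\ref{tab} lists the closest results on markets.

\textbf{(1) Markets with Unit Supplies.}
Balkanski, En and Faenza \cite{BEF} state a polynomial bound for gross
substitutes valuations, although its proof is questioned in
\cite[Section 5]{OS}. Any bound of this kind becomes polynomial in $S$, rather
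than $\log S$, when units are treated as separate items. Aziz \cite{Aziz} treats
unit-demand buyers. His query bound has no parameter like $\kappa$, but his
algorithm maintains a pool of $n!$ assignments.

\textbf{(2) Fixed Points of $\ell_1$-Nonexpansive Maps.}
Chen and Daskalakis \cite{CD} compute $\varepsilon$-approximate fixed points of
such maps in time polynomial in the dimension and $\log(1/\varepsilon)$.
Section~\ref{approx} adapts their method. The homotopy of distributions, its
control by exponential moments, and the reweighting of intervals are their
ideas. What we add there is Lemma~\ref{shell}, which handles discontinuous
demand. No accuracy fixed in advance identifies an exact equilibrium for real
valuations, and Section~\ref{separation} overcomes this obstacle.

\textbf{(3) Oracles.}
The auction in \cite{OS} is ascending and computes its directions from demand
and exchange queries, with a further oracle for step sizes. We use value
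queries, and our trial prices move both up and down.

\subsection{Other Related Work}
Unit-demand markets with piecewise-linear utilities were studied by Alkan
\cite{Alk} and by D\"utting, Henzinger and Weber \cite{DHW}. Arunachaleswaran,
Barman and Rathi \cite{ABR} gave approximation schemes for the related rent
division problem. Paes Leme and Wong \cite{PW} use cutting planes on prices in
frictionless markets, where a convex potential is available. The form of our
bound is modeled on that of Tardos \cite{Tar} for linear programs, which depends
on the constraint matrix but not on the costs or right-hand sides.

\subsubsection*{Organization of the Paper}
Section~\ref{prelim} fixes the model and the cited tools. Section~\ref{overview}
states the results and proves basic properties of demand. Section~\ref{approx}
approximates the prices, and Section~\ref{separation} makes the computation
exact. Section~\ref{lowersec} proves the lower bound, and Section~\ref{end}
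concludes.

\section{Preliminaries}\label{prelim}
Let $M=\{1,\dots,m\}$ and $M_0=M\cup\{0\}$. We write $x(X)=\sum_{j\in X}x_j$,
denote the characteristic vector of $X\subseteq M$ by $\chi_X$, and put
$\chi_j=\chi_{\{j\}}$ for $j\in M$ and $\chi_0=0$. An \emph{exchange} replaces a
bundle $y$ by $y+\chi_j-\chi_k$ with $j,k\in M_0$. Price and payment vectors
have an implicit coordinate $0$ of value $0$. The norm $\|\cdot\|$ is the
maximum norm.

\subsection{Our Model}
There are $n\ge2$ buyers. Good $j$ has integer supply $s_j\ge1$, and we put
$S=s(M)$ and $G=nS$. Buyer $i$ has a monotone valuation $v_i:[0,s]_\Z\to\R$ that
is \emph{\Mn-concave} (strong substitutes): if $y_j>y'_j$, then
\[
v_i(y)+v_i(y')\le v_i(y-\chi_j+\chi_k)+v_i(y'+\chi_j-\chi_k)
\]
for $k=0$ or for some $k$ with $y_k<y'_k$. Each payment function $q_{ij}$ is an
increasing bijection of $\R_+$. We write $q_i(p)=(q_{ij}(p_j))_{j\in M}$.

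For $\pi\in\R^M$, let $F_i(\pi)$ be the set of maximizers of
$v_i(y)-\pi\cdot y$. The demand set of buyer $i$ is $D_i(p)=F_i(q_i(p))$, and
$D(p)=\sum_iD_i(p)$ is their Minkowski sum. An \emph{equilibrium} consists of
prices $p\ge0$ and bundles $x_i\in D_i(p)$ with $\sum_ix_i=s$.

A \emph{step} is an evaluation of some $v_i$, $q_{ij}$ or $q_{ij}^{-1}$, an
arithmetic operation or comparison on reals, or a bit operation. Rounding a real
number is not a primitive operation.

\subsection{Distortion}
For $I=[a,b]$ with $0\le a<b$, put $q_{ij}[I]=q_{ij}(b)-q_{ij}(a)$. The
\emph{distortion} of the market is
\[
\kappa=\sup\frac{q_{ij}[I]\,q_{i'k}[I']}{q_{i'j}[I]\,q_{ik}[I']},
\]
where the supremum is over buyers $i,i'$, goods $j,k$ and intervals $I,I'$. We
assume $\kappa<\infty$. This holds whenever each $q_{ij}$ consists of finitely
many linear pieces, as in \cite{OS}.

Suppose that an integer $\bar\kappa\ge\max\{2,\kappa\}$ is known; this
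assumption is removed in Section~\ref{finish}. Put $\gamma=\bar\kappa^2$ and
$\Gamma=2\gamma$. Use $q_{1j}(p_j)$ as the new price of good $j$, and divide the
valuation and payments of buyer $i$ by the original value of
$q_{i1}(1)/(\bar\kappa q_{11}(1))$. These changes preserve demand and the order
of prices. Then put $q_{ij}(t)=t$ for $t<0$, and let $q_{i0}$ be the identity.
By the definition of $\kappa$, we now have
\begin{equation}\label{lip}
b-a\le q_{ij}(b)-q_{ij}(a)\le\gamma(b-a)\qquad(a\le b).
\end{equation}

\subsection{Discrete Convexity and Separation}
A set is \emph{\Mn-convex} if the function equal to $0$ on it and $-\infty$
elsewhere is \Mn-concave. Parts (i)--(iii) below are from
\cite[Chapters 4 and 6]{Mur}, part (iv) is from \cite[Section 4.1]{Fuj}, and
part (v) is from \cite{Shi}.

\begin{fact}\label{dca}
Let $v$ be an \Mn-concave function with effective domain in $[0,s]_\Z$, and let
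$F$ be a finite \Mn-convex set.
\begin{enumerate}
\item[(i)] A point of the domain maximizes $v$ if and only if no exchange
improves it. The maximizers form an \Mn-convex set. Adding a linear function and
restricting to an integer box preserve \Mn-concavity.
\item[(ii)] Minkowski sums of \Mn-convex sets are \Mn-convex. The set $\conv F$
is described by $\min_{y\in F}y(X)\le z(X)\le\max_{y\in F}y(X)$ for
$X\subseteq M$, and its integer points are those of $F$.
\item[(iii)] Among the representations $z=\sum_y\lambda_yy$ of a point as a
convex combination of points of the domain, $\sum_y\lambda_yv(y)$ is maximized
by one supported on $[\lfloor z\rfloor,\lceil z\rceil]_\Z$.
\item[(iv)] Fix $y\in F$, and write $j\to k$ if $y+\chi_j-\chi_k\in F$. This
relation on $M_0$ is transitive. If $j_1,k_1,\dots,j_r,k_r$ are distinct,
$j_a\to k_a$ for all $a$, and $j_a\not\to k_b$ for all $a<b$, then
$y+\sum_a(\chi_{j_a}-\chi_{k_a})\in F$.
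\item[(v)] Given a point of the domain, a maximizer of $v$ can be found with
$\mathrm{poly}(m,\log S)$ evaluations, arithmetic operations and comparisons.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorem 6.4.1]{GLS}}]\label{gls}
Let $P\subseteq\R^d$ be a nonempty polytope defined by rational inequalities,
each of encoding length at most $\sigma$. Suppose that an oracle, given a
rational $z$, either asserts $z\in P$ or returns a rational $c$ with
$c\cdot z'>c\cdot z$ for all $z'\in P$. Given $d$ and $\sigma$, the ellipsoid
method finds a point of $P$ using $\mathrm{poly}(d,\sigma)$ queries. The queries
and the output have length $\mathrm{poly}(d,\sigma)$, and the running time is
polynomial in $d$, $\sigma$ and the length of the answers.
\end{fact}

\section{Computing Equilibria by Cuts on Allocations}\label{overview}
\subsection{Overview of the Proposed Algorithm}
Let $\eta=1/(2m)$ and $\tilde s=s+\eta\chi_M$, so that
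$s(X)<\tilde s(X)<s(X)+1$ for every nonempty $X\subseteq M$. Let $p^*$ be the
minimum equilibrium price vector, and define
\[
P=\Bigl\{(z_1,\dots,z_n)\Bigm| z_i\in\conv D_i(p^*),\ \sum_iz_i=\tilde s\Bigr\}.
\]
Proposition~\ref{char} shows that $p^*$ exists and $P\ne\emptyset$. A
\emph{trial allocation} is a rational $z=(z_i)$ with $0\le z_i\le s$ and
$\sum_iz_i=\tilde s$. Although $P$ is unknown, trial allocations can be tested.

\begin{proposition}\label{test}
Given a trial allocation $z$ with common denominator $R$, one can compute, in
$\mathrm{poly}(n,m,\log S,\log\gamma,\log R)$ steps, either $p^*$ or an integer
vector $c$, written in binary, with $c\cdot z'>c\cdot z$ for all $z'\in P$.
\end{proposition}

\begin{algorithm}[ht]
\caption{\textsc{Minimum Equilibrium}}\label{alg}
\begin{algorithmic}[1]
\STATE Run the method of Fact~\ref{gls} on $P$, treating its output as one last
query.
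\STATE If a query is not a trial allocation, answer with a violated constraint.
\STATE Otherwise apply Proposition~\ref{test}. If it returns $c$, answer with
$c$. If it returns $p^*$, stop the run.
\STATE Compute an equilibrium allocation at $p^*$ and output both.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
In every market of finite distortion $\kappa$, the minimum equilibrium price
vector and an equilibrium allocation can be computed exactly and
deterministically in $\mathrm{poly}(n,m,\log S,\log\kappa)$ steps.
\end{theorem}

\begin{corollary}\label{bits}
Suppose that the values $v_i(y)$ are rational and that the payment functions are
piecewise-linear, given by rational breakpoints and slopes. Then the minimum
equilibrium can be computed from value oracles in time polynomial in $n$, $m$,
$\log S$, the length of a value, and the length of the payment functions.
\end{corollary}

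Good $j$ is \emph{under-demanded} at $p$ if $x_j<s_j$ for all $x\in D(p)$. The
auction of Oki and Sato starts at $0$, follows one line segment per iteration,
and never makes a good under-demanded \cite[Proposition 3.11]{OS}. The next
theorem therefore bounds its number of iterations from below.

\begin{theorem}\label{lower}
For every $k\ge2$ there is a market with $n=3$, $m=2$, $S=6k+1$, linear payment
functions and $\kappa=2$ in which every piecewise-linear path from $0$ to $p^*$
without under-demanded goods has at least $k-1$ pieces.
\end{theorem}

\subsection{Monotonicity of Demand}
We need the following variant of the gross substitutes property and the law of
aggregate demand. It applies to every choice of demanded bundles.

\begin{lemma}\label{compare}
Let $y\in F_i(\pi)$, $y'\in F_i(\pi+d)$ and $X\subseteq M$. If $d_j>d_k$ for all
$j\in X$ and $k\in M_0\setminus X$, then $y'(X)\le y(X)$.
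\end{lemma}
\begin{proof}
Put $F(\tau)=F_i(\pi+\tau d)$. The utility of each bundle is affine in $\tau$.
Hence there are $0=\tau_0<\dots<\tau_r=1$ such that, for
$\tau_a<\tau<\tau_{a+1}$, every bundle in $F(\tau)$ is both a minimizer of
$d\cdot x$ on $F(\tau_a)$ and a maximizer of $d\cdot x$ on $F(\tau_{a+1})$.

An exchange that lowers $x(X)$ also lowers $d\cdot x$. By Fact~\ref{dca}(i), a
minimizer of $d\cdot x$ on an \Mn-convex set therefore minimizes $x(X)$, and
likewise for maximizers. Thus
$\max_{F(\tau_{a+1})}x(X)=\min_{F(\tau_a)}x(X)$ for every $a$. It follows that
$\max_{F(1)}x(X)\le\min_{F(0)}x(X)$.
\end{proof}

To break ties, let $\omega_j=(S+1)^j$, let $\xc_i(p)$ be the unique minimizer of
$\omega\cdot y$ on $D_i(p)$, and put $\xc(p)=\sum_i\xc_i(p)$. Two applications
of Fact~\ref{dca}(v) compute $\xc_i(p)$: first maximize utility, and then
maximize $-\omega\cdot y$ on $D_i(p)$.

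\begin{lemma}\label{selection}
If $p'=p+t\chi_j$ with $t\ge0$, then $\Delta=\xc(p')-\xc(p)$ satisfies
$\Delta_k\ge0$ for $k\ne j$ and $\Delta(M)\le0$.
\end{lemma}
\begin{proof}
Fix $i$ and a small $\varepsilon>0$. Put $\pi=q_i(p)+\varepsilon\omega$ and
$\pi'=q_i(p')+\varepsilon\omega$. Then $F_i=\{\xc_i(p)\}$ near $\pi$ and
$F_i=\{\xc_i(p')\}$ near $\pi'$. For a small $\varepsilon'>0$, apply
Lemma~\ref{compare} to the move from $\pi'$ to $\pi+\varepsilon'\chi_k$ with
$X=\{k\}$, and to the move from $\pi$ to $\pi'+\varepsilon'\chi_M$ with $X=M$.
Sum over $i$.
\end{proof}

\subsection{The Minimum Equilibrium Price Vector}
\begin{proposition}\label{char}
The minimum equilibrium price vector $p^*$ exists and satisfies
$\tilde s\in\conv D(p^*)$. In particular, $P\neq\emptyset$ and
\begin{equation}\label{gap}
\min_{x\in D(p^*)}x(X)\le s(X),\qquad \max_{x\in D(p^*)}x(X)\ge s(X)+1
\qquad(\emptyset\ne X\subseteq M).
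\end{equation}
\end{proposition}
\begin{proof}
Choose $H>0$ so large that no good is demanded at price $H$. At a negative
price, the total demand for good $j$ is $ns_j>\tilde s_j$ by monotonicity. Let
$\mathrm{pr}$ be the projection onto $[-1,H]^M$. Kakutani's theorem gives a
fixed point $(p^*,z)$ of
\[
(p,z)\mapsto\{\mathrm{pr}(p+z-\tilde s)\}\times\conv D(p)
\]
on $[-1,H]^M\times[0,ns]$. The two observations above give $0\le p^*_j<H$ for
all $j$, and hence $z=\tilde s$. Integrality gives \eqref{gap}, and
Fact~\ref{dca}(ii) then gives $s\in D(p^*)$.

Let $p$ be any equilibrium price vector, and suppose that
$X=\{j\mid p_j<p^*_j\}$ is nonempty. Applying Lemma~\ref{compare} to each buyer
gives $\max_{x\in D(p^*)}x(X)\le s(X)$, contrary to \eqref{gap}. Thus
$p^*\le p$.
\end{proof}

The same comparison tolerates errors when there is a gap between the deviations
of the prices from $p^*$.

\begin{lemma}\label{robust}
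Let $p\in\R^M$, $\delta\ge0$ and $\emptyset\ne X\subseteq M$. Let $x=\sum_ix_i$,
where $x_i\in\conv F_i(\pi_i)$ and $\|\pi_i-q_i(p)\|\le\delta$.
\begin{enumerate}
\item[(i)] If $p_j-p^*_j>\Gamma\delta$ on $X$ and $p_j-p^*_j\le\delta$ off $X$,
then $x(X)\le s(X)$.
\item[(ii)] If $p^*_j-p_j>\Gamma\delta$ on $X$ and $p^*_j-p_j\le\delta$ off $X$,
then $x(X)\ge s(X)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put $d=\pi_i-q_i(p^*)$. By \eqref{lip},
$d_j>(2\gamma-1)\delta\ge(\gamma+1)\delta\ge d_k$ for $j\in X$ and
$k\in M_0\setminus X$. Lemma~\ref{compare} gives
$x_i(X)\le\min_{y\in D_i(p^*)}y(X)$. Sum over $i$ and use \eqref{gap}. For (ii),
take $d=q_i(p^*)-\pi_i$ to obtain $x_i(X)\ge\max_{y\in D_i(p^*)}y(X)$, and
conclude in the same way.
\end{proof}

\section{Approximating the Minimum Prices}\label{approx}
This section proves the following theorem by adapting the method of \cite{CD}.

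\begin{theorem}\label{weak}
Given $\hat p$ and $r>0$ with $\|\hat p-p^*\|\le r$, and an integer $\ell\ge1$,
one can compute $p$ with $\|p-p^*\|\le2^{-\ell}r$ in
$\mathrm{poly}(n,m,\log S,\log\gamma,\ell)$ steps.
\end{theorem}

\subsection{Clearing the Market on Average}
Let $J_j=[\hat p_j-2r,\hat p_j+2r]$ and $K=Cm^5\lceil\log_2G\rceil^3$, where $C$
is a sufficiently large absolute integer constant. For each good, fix any grid
$\beta_j(0)<\dots<\beta_j(K)$ whose ends are the endpoints of $J_j$. For
$\xi\in\Z^M$, let $\bar\xi$ be its projection onto $[0,K]^M$, and define
\[
p(\xi)=(\beta_j(\bar\xi_j))_{j\in M},\qquad
g(\xi)=\xc(p(\xi))-\tilde s-G(\xi-\bar\xi).
\]
Note that $\|\xc(p)-\tilde s\|_1\le G$ for all $p$. Increasing $\xi_j$ by one
either raises the price of $j$ or subtracts $G\chi_j$ from $g$. So
Lemma~\ref{selection} shows that $\Delta=g(\xi+\chi_j)-g(\xi)$ satisfies
\begin{equation}\label{dominance}
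\Delta_j\le-\sum_{k\ne j}|\Delta_k|.
\end{equation}

\begin{lemma}\label{concentrate}
In $\mathrm{poly}(n,m,\log S)$ steps, one can compute a finite set
$A\subseteq\Z^M$ and positive weights $Q(\xi)$, $\xi\in A$, of total at least
$1/2$, such that
\[
\text{\rm(a)}\ \ \Bigl\|\sum_{\xi\in A}Q(\xi)g(\xi)\Bigr\|_1<\frac\eta2,
\qquad
\text{\rm(b)}\ \ \sum_{j\in M}\Bigl(\max_{\xi\in A}\xi_j-\min_{\xi\in A}\xi_j\Bigr)
\le\frac K{24m}.
\]
\end{lemma}
\begin{proof}
Put $h=1/(2m(K+1))$ and $\lambda_t=G(1-h)^{t-1}$. Let $T$ be the first index
with $\lambda_Tm(K+1)\le\eta/4$, so that $T=O(mK\log(GK))$. Let $Q_0$ be the
point mass at $0$. For $t=1,\dots,T$, we construct a distribution $Q_t$ on at
most $m+1$ points, each with $\|\xi\|_1\le t$, such that
\begin{equation}\label{balance}
\E_{Q_t}[g(\xi)-\lambda_t\xi]=0.
\end{equation}
This equation can be written as
$(G+\lambda_t)\E\xi=G\,\E\bar\xi+\E[\xc(p(\xi))-\tilde s]$. It therefore implies
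$\|\E_{Q_t}\xi\|_1\le m(K+1)$.

\emph{One random step restores the equation.}
Put $\rho=\E_{Q_t}[g(\xi)-\lambda_{t+1}\xi]$. If $t=0$, then
$\|\rho\|_1\le G=\lambda_1$. If $t\ge1$, then $\rho=h\lambda_t\E\xi$, and so
$\|\rho\|_1\le\lambda_t/2\le\lambda_{t+1}$. For a signed unit vector $e$, let
\[
\rho(e)=\E_{Q_t}[g(\xi+e)-\lambda_{t+1}(\xi+e)].
\]
Given $u\in\R^M$, choose $e$ with $u\cdot e=-\|u\|$. By \eqref{dominance},
$u\cdot(g(\xi+e)-g(\xi))\ge0$ for every $\xi$. Hence
$u\cdot\rho(e)\ge u\cdot\rho+\lambda_{t+1}\|u\|\ge0$. As $u$ is arbitrary, $0$
is a convex combination of the vectors $\rho(e)$. Thus there is a random signed
unit vector $e$, independent of $\xi\sim Q_t$, such that the law $Q'$ of $\xi+e$
satisfies \eqref{balance} with index $t+1$.

\emph{Keeping the support small.}
Let $B=\lceil\sqrt T\rceil$, $b=1+1/B$ and $\mu_j^\pm(Q)=\E_Q\,b^{\pm\xi_j}$. By
independence,
\[
\sum_{j,\pm}\frac{\mu_j^\pm(Q')}{\mu_j^\pm(Q_t)}=2m+b+b^{-1}-2\le2m+\frac1T.
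\]
Minimize the left-hand side over all distributions $Q'$ that satisfy
\eqref{balance} with index $t+1$ and are supported on neighbors $\xi\pm\chi_j$
of the support of $Q_t$. This is a linear program with $m+1$ equations. Let
$Q_{t+1}$ be an optimal vertex; it has at most $m+1$ atoms. Since
$a\le\exp(a-1)$, the product of the $2m$ moments $\mu_j^\pm$ grows by a factor
of at most $\exp(1/T)$. For $Q_T$ this product is therefore less than $3$.

The constraints of each program have polynomial length and do not involve the
earlier probabilities. Hence all vertices and all objectives have polynomial
length, and each program is solved in polynomial time.

\emph{Truncation.}
Let $A$ consist of the atoms of $Q_T$ of probability at least
$\zeta=\eta/(8(m+1)G(T+1))$, with these probabilities as weights. The discarded
mass is at most $(m+1)\zeta<1/2$. We have $\|\E_{Q_T}g\|_1\le\eta/4$ by
\eqref{balance}, and $\|g\|_1\le G(T+1)$ on the support. So the norm in (a) is
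at most $\eta/4+\eta/8$.

If $W$ is the left-hand side of (b), the moment bound gives
$\zeta^{2m}b^W<3$. Consequently,
\[
W=O\bigl(Bm\log(1/\zeta)\bigr)=O\bigl(m^{3/2}K^{1/2}\log^{3/2}(GK)\bigr).
\]
Since $m\le G$, we have $\log(GK)=O(\log G+\log C)$. Thus (b) holds for large
$C$.
\end{proof}

\subsection{Locating the Prices}
Let $I_j$ be the smallest closed interval containing $p(\xi)_j$ for all
$\xi\in A$. For $\delta>0$, the \emph{$\delta$-shells} of good $j$ are the
$4m+2$ intervals
\[
p^*_j\pm[\Gamma^a\delta,\Gamma^{a+1}\delta],\qquad a=0,\dots,2m.
\]

\begin{lemma}\label{shell}
If no $I_j$ contains a $\delta$-shell of good $j$, then
$|t-p^*_j|\le\Gamma^{2m}\delta$ for all $j\in M$ and $t\in I_j$.
\end{lemma}
\begin{proof}
The distances $|t-p^*_j|$ for $t\in I_j$ form an interval. By assumption, it
contains none of the $2m+1$ ranges $[\Gamma^a\delta,\Gamma^{a+1}\delta]$, so it
meets at most two of them. Some range $[\delta',\Gamma\delta']$ is therefore
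missed by every good. Each $I_j$ lies above $p^*_j+\Gamma\delta'$, below
$p^*_j-\Gamma\delta'$, or within $\delta'$ of $p^*_j$. Let $X^+$ and $X^-$ be
the sets of goods of the first two kinds.

Suppose that $X^+\ne\emptyset$, and let $\xi\in A$. For $j\in X^+$ we have
$p(\xi)_j>p^*_j>\beta_j(0)$, and hence $\xi_j\ge\bar\xi_j$. Together with
Lemma~\ref{robust}(i), this gives $g(\xi)(X^+)\le-\eta$. As the total weight is
at least $1/2$, this contradicts Lemma~\ref{concentrate}(a). Similarly, if
$X^-\ne\emptyset$, then $\xi_j\le\bar\xi_j$ on $X^-$, and
Lemma~\ref{robust}(ii) gives $g(\xi)(X^-)\ge1-m\eta\ge\eta$, again a
contradiction. So both sets are empty. Finally, $\delta'\le\Gamma^{2m}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Put $\delta_1=2^{-\ell}r/\Gamma^{2m}$ and $\delta_2=\delta_1/(4\Gamma^{2m})$.
Keep a weight function on each $J_j$, initially equal to $1$, and let $\nu_j$ be
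the probability measure proportional to it. Repeat the following round.
\begin{enumerate}
\item Choose $\beta_j$ to divide $J_j$ into $K$ intervals of equal
$\nu_j$-measure.
\item Apply Lemma~\ref{concentrate} and form the intervals $I_j$.
\item If every $I_j$ is shorter than $\delta_1$, return a point of
$\prod_jI_j$. Otherwise double the weight on $I_j$ for every $j$.
\end{enumerate}
Every $\delta_1$-shell has length at least $\delta_1$, so the output is correct
by Lemma~\ref{shell}.

In a round that does not stop, some interval has length at least
$\delta_1>2\Gamma^{2m}\delta_2$. By Lemma~\ref{shell}, some $I_j$ then contains
a $\delta_2$-shell. Each good has at most $6m$ such shells, all inside $J_j$.
Let $\Psi\le1$ be the product of their $\nu_j$-measures over all goods.
Lemma~\ref{concentrate}(b) gives $\sum_j\nu_j(I_j)\le1/(24m)$. The round
therefore multiplies $\Psi$ by at least
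\[
2\prod_j(1+\nu_j(I_j))^{-6m}\ge2\exp(-1/4)>3/2.
\]
Initially $\Psi\ge(\delta_2/(4r))^{6m^2}$, so there are
$O(m^2(\ell+m\log\gamma))$ rounds.

After rescaling $J_j$ to $[0,1]$, all grid points are rational. Round $t$ adds
at most two breakpoints to each weight function and multiplies their common
denominator by at most $K2^t$. Thus the total work is polynomial.
\end{proof}

\section{Testing a Trial Allocation}\label{separation}
Fix a trial allocation $z$ with common denominator $R$. We first describe the
payments at which each buyer would demand $z_i$. From them we construct a price
vector $\hat p$ and a number $\hat\varphi$. Up to factors of polynomial bit
length, $\hat\varphi$ is an upper bound on $\|\hat p-p^*\|$ and a lower bound on
the utility that $z$ loses at $p^*$. This is what makes an approximation
relative to $\hat\varphi$ sufficient, however small $\hat\varphi$ may be.

\subsection{Supporting a Fractional Bundle}
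The next lemma combines the shortest augmenting path step of valuated matroid
intersection \cite{Mur96} with repeated doubling of a buyer.

\begin{lemma}\label{decompose}
In $\mathrm{poly}(m,\log S,\log R)$ steps, one can write $z_i$ as a convex
combination of a set $Y_i$ of bundles, with every coefficient at least $1/R$,
such that $\Pi_i=\{\pi\mid Y_i\subseteq F_i(\pi)\}$ is nonempty.
\end{lemma}
\begin{proof}
Let $\Omega=[\lfloor z_i\rfloor,\lceil z_i\rceil]_\Z$. We maintain a multiset of
$r$ bundles in $\Omega$, stored with multiplicities, and a vector $\pi$ such
that each of them maximizes $v_i(y)-\pi\cdot y$ on $\Omega$. Initially $r=1$ and
the bundle is $y=\lfloor z_i\rfloor$. We take $\pi_j=v_i(y+\chi_j)-v_i(y)$ if
$z_{ij}\notin\Z$, and $\pi_j=0$ otherwise.

\emph{Unit moves.}
We show how to change the sum of the multiset by $\chi_a-\chi_b$, where exactly
one of $a,b$ is $0$, provided that the new sum lies between
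$r\lfloor z_i\rfloor$ and $r\lceil z_i\rceil$. Form a digraph on $M_0$. For each
stored $y$ and each $j\ne k$ with $y+\chi_j-\chi_k\in\Omega$, it has an arc
$(j,k)$ of length
\[
v_i(y)-v_i(y+\chi_j-\chi_k)+\pi_j-\pi_k\ge0.
\]
The proviso guarantees an arc $(a,b)$. Let $d_j$ be the smaller of the distances
from $a$ to $j$ and from $a$ to $b$, and replace $\pi_j$ by $\pi_j+d_j-d_0$. All
lengths remain nonnegative, so the stored bundles remain optimal by
Fact~\ref{dca}(i). There is now a path of length zero from $a$ to $b$.

Choose such a path with the fewest arcs. For each $y$, apply all of its
exchanges on this path to one copy of $y$. The path has no shortcut. By the
transitivity in Fact~\ref{dca}(iv), no two consecutive arcs belong to $y$. By
the second part of that fact, the resulting bundle is again a maximizer on
$\Omega$. The sum changes by $\chi_a-\chi_b$, and at most $m$ new bundles are
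created.

\emph{Doubling.}
Let $r$ run through the prefixes of the binary expansion of $R$, keeping the sum
equal to $\lfloor rz_i\rfloor$. To pass to the next prefix, double all
multiplicities, and add one more copy of a stored bundle if the next bit is $1$.
Each coordinate of the sum is then within $3$ of its target, so at most $3m$
unit moves correct it.

We end with $R$ bundles of sum $Rz_i$, of which $O(m^2\log(2R))$ are distinct.
Let $Y_i$ be the set of these bundles. The vector $\pi$ certifies that this
representation of $z_i$ has maximum value among those supported on $\Omega$. By
Fact~\ref{dca}(iii), it has maximum value among all representations. Linear
programming duality and complementary slackness give $\Pi_i\ne\emptyset$.
\end{proof}

By Fact~\ref{dca}(i), $\Pi_i$ is the solution set of the explicit system
\begin{equation}\label{system}
\pi_j-\pi_k\ge v_i(y+\chi_j-\chi_k)-v_i(y)
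\qquad(y\in Y_i,\ \ j,k\in M_0,\ \ 0\le y+\chi_j-\chi_k\le s).
\end{equation}
Let $\varphi(p)\ge0$ be the largest amount by which $\pi=q_i(p)$ violates one of
these inequalities, maximized over $i$. Equivalently, $\varphi(p)$ is the
largest utility gain from one exchange at a bundle in some $Y_i$.

\begin{lemma}\label{proximity}
For every $p\in\R^M$, the following hold.
\begin{enumerate}
\item[(i)] There are $\pi_i\in\Pi_i$ with $\|\pi_i-q_i(p)\|\le m\varphi(p)$,
computable from $p$ in polynomially many steps.
\item[(ii)] $\|p-p^*\|\le m\Gamma^m\varphi(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Substitute $\pi=q_i(p)+d$ in \eqref{system}. Each inequality becomes
$d_j-d_k\ge w$ with $w\le\varphi(p)$. Regard it as an arc from $k$ to $j$ of
weight $w$. There is no positive cycle, because $\Pi_i\ne\emptyset$. The maximum
weight $d'_j$ of a possibly empty path ending at $j$ lies in $[0,m\varphi(p)]$,
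and $d_j=d'_j-d'_0$ is a solution.

(ii) Put $\delta=m\varphi(p)$, and suppose that $p_j-p^*_j>\Gamma^m\delta$ for
some $j$. One of the $m$ ranges $(\Gamma^a\delta,\Gamma^{a+1}\delta]$,
$0\le a<m$, contains no coordinate of $p-p^*$. For this $a$, let
$X=\{k\mid p_k-p^*_k>\Gamma^{a+1}\delta\}$, which contains $j$. We have
$z_i\in\conv F_i(\pi_i)$ for the vectors in (i). Lemma~\ref{robust}(i), with
parameter $\Gamma^a\delta$, gives $\tilde s(X)\le s(X)$, which is false. If
instead $p^*_j-p_j>\Gamma^m\delta$, the same argument gives the false inequality
$\tilde s(X)\ge s(X)+1$.
\end{proof}

\subsection{Reading Prices from the Allocation}
Put $\Lambda=m\Gamma^{m+1}$.

\begin{lemma}\label{tree}
In polynomially many steps, one can compute $\hat p$ with
$\varphi(\hat p)\le\Lambda\varphi(p^*)$.
\end{lemma}
\begin{proof}
Call an inequality of \eqref{system} a \emph{tie} between $j$ and $k$ if it holds
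with equality throughout $\Pi_i$. The ties are the arcs on cycles of weight
zero, so all-pairs longest paths identify them.

We claim that the ties of all buyers together connect $M_0$. Otherwise let $X$
be a component not containing $0$. The ties of buyer $i$ define the affine hull
of $\Pi_i$, and adding a multiple of $\chi_X$ preserves them. Thus $\Pi_i$
contains two points $\pi$ and $\pi+\varepsilon\chi_X$ with $\varepsilon>0$. The
bundles in $Y_i$ are equally good at both points, so they all have the same
value of $y(X)$. Therefore $z_i(X)\in\Z$ for every $i$. This contradicts
$\tilde s(X)\notin\Z$ and proves the claim.

Choose a spanning tree of ties rooted at $0$, and put $\hat p_0=0$. If $j$ is a
child of $k$ through a tie $\pi_j-\pi_k=a$ of buyer $i$, define
\[
\hat p_j=q_{ij}^{-1}\bigl(q_{ik}(\hat p_k)+a\bigr).
\]
Lemma~\ref{proximity}(i), applied at $p^*$, gives
$|q_{ij}(p^*_j)-q_{ik}(p^*_k)-a|\le2m\varphi(p^*)$. By \eqref{lip},
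\[
|\hat p_j-p^*_j|\le\gamma|\hat p_k-p^*_k|+2m\varphi(p^*).
\]
The tree has depth at most $m$, and $\gamma\ge4$. Hence
$\|\hat p-p^*\|\le m\gamma^m\varphi(p^*)$. Since $\varphi$ is
$2\gamma$-Lipschitz, we obtain
$\varphi(\hat p)\le(1+2m\gamma^{m+1})\varphi(p^*)\le\Lambda\varphi(p^*)$.
\end{proof}

\subsection{Proof of Proposition~\ref{test}}
Compute the sets $Y_i$, the vector $\hat p$, and $\hat\varphi=\varphi(\hat p)$.
If $\hat\varphi=0$, then $\hat p=p^*$ by Lemma~\ref{proximity}(ii), and we
return it. Suppose that $\hat\varphi>0$, and compute the vectors $\pi_i$ of
Lemma~\ref{proximity}(i) at $\hat p$.

Write $u_i(y)=v_i(y)-q_i(p^*)\cdot y$. For $x\in D_i(p^*)$ and $y\in Y_i$, the
optimality of $y$ at $\pi_i$ gives
\[
(\pi_i-q_i(p^*))\cdot(x-y)\ge u_i(x)-u_i(y)\ge0.
\]
For some $i$ and some $y\in Y_i$, an exchange improves $u_i(y)$ by
$\varphi(p^*)$. For this $y$, the middle term is at least $\varphi(p^*)$ for
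every $x\in D_i(p^*)$, and $y$ has coefficient at least $1/R$ in $z_i$. Average
over $x$ and $y$, sum over $i$, and use Lemma~\ref{tree}. With
$c^*=(\pi_i-q_i(p^*))_i$ and $\theta=\hat\varphi/(4\Lambda RG)$, we get
\begin{equation}\label{margin}
c^*\cdot(z'-z)\ge\frac{\varphi(p^*)}R\ge\frac{\hat\varphi}{\Lambda R}=4\theta G
\qquad(z'\in P).
\end{equation}

It remains to approximate $c^*$. Lemma~\ref{proximity}(ii) allows us to apply
Theorem~\ref{weak} with $r=\Lambda\hat\varphi$. Taking
$\ell=\lceil\log_2(4\gamma\Lambda^2RG)\rceil$, we obtain $p$ with
$\|p-p^*\|\le\theta/\gamma$. Here $\ell=O(m\log\gamma+\log(RG))$ does not depend
on $\hat\varphi$. Define
\[
c_{ij}=\bigl\lfloor(\pi_{ij}-q_{ij}(p_j))/\theta\bigr\rfloor.
\]
Since $|\pi_{ij}-q_{ij}(p_j)|\le(m+\gamma\Lambda)\hat\varphi+\theta$, these
integers have polynomial length and can be found by binary search.

We have $\|\theta c-c^*\|\le2\theta$ and $\|z'-z\|_1\le G$. Thus \eqref{margin}
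gives $c\cdot(z'-z)\ge2G>0$ for every $z'\in P$, and we return $c$. \qed

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{bits}}\label{finish}
\begin{proof}[Proof of Theorem~\ref{main}]
By Fact~\ref{dca}(ii), $P$ is defined by inequalities with coefficients in
$\{0,\pm1\}$. Their right-hand sides are multiples of $\eta$ of absolute value
at most $S+1$. So Fact~\ref{gls} applies with
$\sigma=\mathrm{poly}(n,m,\log S)$, and every query in Algorithm~\ref{alg} has
$\log R=\mathrm{poly}(n,m,\log S)$. If the run is not stopped earlier, it
queries a point of $P$. No vector separates that point from $P$, so
Proposition~\ref{test} returns $p^*$.

For Line~4 we use \cite[Appendix B]{OS}. At an equilibrium price vector, it
computes an equilibrium allocation in strongly polynomial time from a minimal
bundle of each $D_i(p^*)$ and the exchange capacities
$\max\{\alpha\mid y+\alpha(\chi_j-\chi_k)\in D_i(p^*)\}$. That procedure uses
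only the \Mn-convexity of the demand sets. The bundle $\xc_i(p^*)$ is minimal,
and binary search finds each capacity with $O(\log(2S))$ value queries. Finally,
we undo the change of price coordinates.

If $\kappa$ is unknown, try $\bar\kappa=2,4,16,\dots$, squaring each time, and
abandon a run that fails or exceeds its step bound. A run outputs $\hat p$ only
when $\varphi(\hat p)=0$. The deduction $\hat p=p^*$ then uses
Lemma~\ref{robust} only with $\delta=0$, where strict monotonicity suffices in
place of \eqref{lip}. So every output is correct, and the first run with
$\bar\kappa\ge\kappa$ produces one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{bits}]
Here $\log\kappa$ is polynomial in the input length, so it suffices to bound the
lengths of the numbers that occur. Each test starts afresh from $z$ and the
input. In Lemma~\ref{decompose}, the entries of $\pi$ are integer combinations
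of polynomially many values. Each unit move changes an entry by a signed sum of
$O(m)$ values and at most four entries of $\pi$. The coefficients therefore keep
polynomial length.

Each $\hat p_j$ arises from $O(m)$ additions and applications of payment
functions or their inverses. Hence $\hat p$, $\hat\varphi$, $\theta$ and the
$\pi_i$ have polynomial length. Every price vector used in Section~\ref{approx}
has the form $\hat p+r\alpha$ for a rational vector $\alpha$ of polynomial
length.
\end{proof}

\section{Long Price Paths (Proof of Theorem~\ref{lower})}\label{lowersec}
Let $s=(3k+1,3k)$. Buyers 1 and 2 each represent $3k$ unit-demand agents, three
for every $a\in\{1,\dots,k\}$. Such a buyer values a bundle at the best
assignment of its units to her agents. This valuation is a convolution of
unit-demand valuations, and hence is \Mn-concave \cite[Chapter 6]{Mur}.
\begin{itemize}
\item An agent $a$ of buyer 1 values the two goods at $(2k,2k+a)$, and
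$q_1(p)=(p_1,p_2)$.
\item An agent $a$ of buyer 2 values them at $(2k+a,2k)$, and
$q_2(p)=(2p_1,p_2)$.
\item Buyer 3 has $v_3(y)=4k\min\{y_2,2\}$ and $q_3(p)=(p_1,p_2)$.
\end{itemize}

We first show that $p^*_1\ge k$. Otherwise every agent has positive surplus from
good 1, so buyers 1 and 2 take at least $6k$ units together. Buyer 3 then
receives at most one unit, which forces $p^*_2\ge4k$. At that price buyers 1 and
2 take none of good 2, and the market does not clear.

Now let $p$ be a point of the path with $1\le p_1\le k$. Put $u=p_2-p_1$ and
$w=2p_1-p_2$, so that $p_1=u+w$. An agent of buyer 1 weakly prefers good 1
exactly when $a\le u$, and an agent of buyer 2 does so exactly when $a\ge w$.
All counts below range over $a\in\{1,\dots,k\}$. Since good 1 is not
under-demanded, $3\#\{a\le u\}+3\#\{a\ge w\}\ge3k+1$. Equivalently,
\begin{equation}\label{one}
\#\{a\le u\}>\#\{a<w\}.
\end{equation}
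This gives $u\ge1$ and $w\le u$, and in particular $p_2>0$. Since good 2 is not
under-demanded, $3\#\{a\ge u\}+3\#\{a\le w\}+2\ge3k$. Equivalently,
\begin{equation}\label{two}
\#\{a<u\}\le\#\{a\le w\}.
\end{equation}
As $w\le p_1/2<k$, inequality \eqref{two} gives $u\le\max\{w,0\}+1$. If $w<0$,
this would imply $p_1<1$. Therefore $0\le u-w\le1$.

Inequalities \eqref{one} and \eqref{two} contradict each other unless $u$ or $w$
is an integer. So on the part of any linear piece that lies in the strip
$1\le p_1\le k$, either $u$ or $w$ is constant. Since $0\le u-w\le1$, the price
$p_1=u+w$ varies by at most $1$ on that part. The path crosses the strip, and
thus it has at least $k-1$ pieces. \qed

\section{Concluding Remarks}\label{end}
The minimum equilibrium of a strong substitutes market with frictions can be
found exactly at a cost that is polylogarithmic in the supplies and independent
of the valuations. Price paths that avoid under-demanded goods cannot achieve
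this bound.

Two limitations remain. The polynomial has high degree, so the algorithm is not
proposed as a practical auction. The bound also depends on $\log\kappa$, because
a price error can grow by a factor of $\gamma$ along each exchange. We do not
know whether $\mathrm{poly}(n,m,\log S)$ steps suffice for arbitrary increasing
payment functions.

\begin{thebibliography}{99}\small
\bibitem{Alk} A. Alkan. Existence and computation of matching equilibria.
\emph{European J. Political Economy} 5, 1989.
\bibitem{ABR} E. R. Arunachaleswaran, S. Barman and N. Rathi. Fully
polynomial-time approximation schemes for fair rent division. arXiv:1807.04163.
\bibitem{Aus} L. M. Ausubel. An efficient dynamic auction for heterogeneous
commodities. \emph{Amer. Econ. Rev.} 96, 2006.
\bibitem{Aziz} H. Aziz. A deterministic polynomial-query protocol for envy-free
cake cutting. arXiv:2611.30002, 2026.
\bibitem{BEF} E. Balkanski, C. En and Y. Faenza. An algorithm for the assignment
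game beyond additive valuations. arXiv:2406.13620v3, 2026.
\bibitem{CD} F. Chen and C. Daskalakis. Computing fixed points of
$\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.
\bibitem{DHW} P. D\"utting, M. Henzinger and I. Weber. An expressive mechanism
for auctions on the web. \emph{ACM Trans. Econ. Comput.} 4, 2015.
\bibitem{FJJT} T. Fleiner, R. Jagadeesan, Z. Jank\'o and A. Teytelboym. Trading
networks with frictions. \emph{Econometrica} 87, 2019.
\bibitem{Fuj} S. Fujishige. \emph{Submodular Functions and Optimization}, 2nd
ed. Elsevier, 2005.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GS} F. Gul and E. Stacchetti. The English auction with differentiated
commodities. \emph{J. Econ. Theory} 92, 2000.
\bibitem{IMM} S. Iwata, S. Moriguchi and K. Murota. A capacity scaling algorithm
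for M-convex submodular flow. \emph{Math. Program.} 103, 2005.
\bibitem{KC} A. S. Kelso and V. P. Crawford. Job matching, coalition formation,
and gross substitutes. \emph{Econometrica} 50, 1982.
\bibitem{Mur96} K. Murota. Valuated matroid intersection II: Algorithms.
\emph{SIAM J. Discrete Math.} 9, 1996.
\bibitem{Mur} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MT} K. Murota and A. Tamura. Application of M-convex submodular flow
problem to mathematical economics. \emph{Japan J. Indust. Appl. Math.} 20, 2003.
\bibitem{OS} T. Oki and R. Sato. Ascending auctions for combinatorial markets
with frictions: A unified framework via discrete convex analysis.
arXiv:2604.10563, 2026.
\bibitem{PW} R. Paes Leme and S. C.-W. Wong. Computing Walrasian equilibria:
Fast algorithms and structural properties. \emph{Math. Program.} 179, 2020.
\bibitem{Sch} J. C. Schlegel. The structure of equilibria in trading networks
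with frictions. \emph{Theoretical Economics} 17, 2022.
\bibitem{Shi} A. Shioura. Fast scaling algorithms for M-convex function
minimization with application to the resource allocation problem.
\emph{Discrete Appl. Math.} 134, 2004.
\bibitem{Tar} \'E. Tardos. A strongly polynomial algorithm to solve
combinatorial linear programs. \emph{Oper. Res.} 34, 1986.
\end{thebibliography}
\end{document}
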